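# A sharp dimension threshold for the spectral residual method on underdetermined linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free method DF-SAUNE of Echebest, Schuverdt and Vignau treats $m$ equations in $n\ge m$ unknowns by adding multiples of the residual to successive windows of $m$ coordinates. Its convergence theory requires definite blocks in the Jacobian. We ask whether a surplus of unknowns can replace that hypothesis. We prove that the method solves $Ax=b$ for almost every $A$, from every initial point, if and only if $n>m(m-1)$. If each window always begins where the previous one ended, the threshold becomes $n\ge m\gcd(m,n)$.

We also study matrices with independent $N(0,1/m)$ entries, where $n$ is a multiple of $m$ and polynomial in $m$. Here we assume that the two trial steps of the line search remain comparable, and that its nonmonotonicity allowances are small and decay geometrically. With high probability, $O(m\log(1/\epsilon))$ iterations give accuracy $\epsilon$ if $n\ge(1+\theta)m^2$ with $\theta>0$ fixed. If instead $m\ll n\ll m^2$, the method started at the origin removes a fraction $(1+o(1))\,n/m^2$ of the squared residual and stagnates.

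**Mathematical subject classification:** Primary: 65H10; Secondary: 65F10, 90C56.

**Key words:** underdetermined systems, spectral residual method, derivative-free line search, stagnation, random matrices.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, be continuously differentiable with Jacobian $J$. Suppose that a solution of

$$F(x)=0 \tag{1}$$

must be found from values of $F$ alone, with storage for only a few vectors.

For square systems, the method DF-SANE of La Cruz, Martínez and Raydan [9] searches along $\pm F(x_k)$. It uses the step length of Barzilai and Borwein [1] and a nonmonotone line search built from [8] and [10]. When $m<n$ the residual is too short to be a direction. Echebest, Schuverdt and Vignau [5] therefore copy it, in turn, into $L=\lceil n/m\rceil$ windows of consecutive coordinates. Their method, DF-SAUNE, searches along $\pm E_j^TF(x_k)$, where $E_j$ selects the $j$-th window.

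It is proved in [5] that the limit points of a certain subsequence solve (1) if all the blocks $JE_j^T$ are definite there. Definiteness is also the standard hypothesis in the square case, from minimal residual iterations [6] to the complexity bound for strongly monotone equations in [7]. Results for indefinite Jacobians in [12] impose conditions on the step lengths that occur. Birgin and Martínez [2] obtain stationarity by adding random directions. For convex-concave min-max problems, Shugart and Altschuler [13] obtain convergence with different step lengths for the two groups of variables.

The underdetermined case raises a question with no square counterpart. Each new window supplies a new direction, and it is the dimension $n$ that fixes the number of windows. *Is DF-SAUNE convergent without any definiteness once there are enough unknowns, and how many are enough?*

The answer is governed by the quantities

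$$q_A(v)=\big(\langle v,AE_j^Tv\rangle\big)_{j=0}^{L-1},\qquad \mu(A)=\min_{\|v\|=1}\|q_A(v)\|, \tag{2}$$

defined for $A\in\mathbb R^{m\times n}$. Thus $\mu(A)>0$ means that $L$ quadratic forms, possibly all indefinite, have no common nontrivial real zero. We prove the following.

- For $A$ of full row rank, the method solves $Ax=b$ for all data and all admissible parameters exactly when $\mu(A)>0$ (Theorem 4.1). For nonlinear systems with bounded, uniformly continuous Jacobian, a positive lower bound on $\mu(J(x))$ gives $F(x_k)\to0$ (Theorem 3.1).
- If $n>m(m-1)$, then $\mu(A)>0$ for almost every $A$. Otherwise the method fails on an open set of matrices and initial points (Theorem 5.1).
- The authors of [5] ask for a better way to complete the last window when $m$ does not divide $n$. No completion lowers the threshold. Continuing around the coordinates, instead of restarting at the first one, changes it to $n\ge m\gcd(m,n)$ (Corollary 5.2).
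- For Gaussian matrices, under the assumptions listed in the abstract, convergence is fast just above $n=m^2$. Well below it, the method stagnates after removing a fraction about $n/m^2$ of the squared residual (Theorem 6.2).

The rates and the stagnation results assume that the two trial steps of the line search remain comparable. They allow any memory and any safeguard for the spectral coefficient.

Describing stagnation by quadratic equations is familiar from GMRES [16]. The difficulty here is that the method never takes a null step at a nonzero residual and may move uphill, so the existence of a common zero does not show that it traps the iterates.

Section 2 studies the line search, and Section 3 proves convergence for nonlinear systems. Section 4 treats stagnation, Section 5 the thresholds, and Section 6 Gaussian systems. Section 7 concludes.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_i$ is a canonical vector.
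- $f(x)=\frac12\|F(x)\|^2$, $f_k=f(x_k)$, $r_k=F(x_k)$ and $s_k=x_{k+1}-x_k$.
- $C$ and $c$ are positive constants that may change from line to line.

## 2 The nonmonotone line search along windows

A *window* is an $m\times n$ matrix whose rows are distinct canonical vectors. We fix windows $E_0,\dots,E_{L-1}$ with pairwise different first rows and put $E_k=E_{k\bmod L}$. In our two examples the rows of $E_j$ are $e_{jh+1},\dots,e_{jh+m}$, with indices modulo $n$.

- The *DF-SAUNE windows* have $h=m$ and $L=\lceil n/m\rceil$.
- The *windows of stride $h$* have any integer $h\ge1$ and $L=n/\gcd(h,n)$.

With the first choice, the following algorithm is DF-SAUNE without its stopping test.

**Algorithm 1.** *Given $x_0$, an integer $M\ge1$, $0<\gamma<1$, $0<\tau_{\min}<\tau_{\max}<1$, $0<\sigma_{\min}\le\sigma_0=1\le\sigma_{\max}$, and numbers $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$, do for $k=0,1,\dots$*

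**Step 1:** *Put $\bar f_k=\max\{f_i:\max(0,k-M+1)\le i\le k\}$ and $\alpha_+=\alpha_-=1$.*

**Step 2:** *Test $t=\alpha_+\sigma_k$ and then $t=-\alpha_-\sigma_k$. Let $t_k$ be the first value satisfying*

$$f(x_k-tE_k^Tr_k)\le\bar f_k+\eta_k-\gamma t^2\|r_k\|^2. \tag{3}$$

*If both fail, multiply each of $\alpha_+,\alpha_-$ by a factor in $[\tau_{\min},\tau_{\max}]$ and repeat.*

**Step 3:** *Put $x_{k+1}=x_k-t_kE_k^Tr_k$ and $\sigma_{k+1}=\|E_ks_k\|^2/\langle r_{k+1}-r_k,E_ks_k\rangle$. If this quotient is undefined or its modulus is outside $[\sigma_{\min},\sigma_{\max}]$, replace it by any number with modulus in that interval.*

Step 2 terminates because $\eta_k>0$. A *run* is any sequence obtainable in this way; it becomes constant if a solution is reached. Note that $\|s_k\|=|t_k|\,\|r_k\|$.

Fix $\Lambda\ge1$. A run is *balanced* if $\Lambda^{-1}\le\alpha_+/\alpha_-\le\Lambda$ throughout. This holds, for example, if both numbers are reduced by the same factor. By *the parameters* we mean $M,\gamma,\tau_{\min},\tau_{\max},\sigma_{\min},\sigma_{\max}$ and $\Lambda$.

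Define

$$g_k=\langle r_k,J(x_k)E_k^Tr_k\rangle,\qquad \bar\eta_k=\sum_{i\ge k}\eta_i,\qquad V_k=\bar f_k+\bar\eta_k .$$

By (3), $\bar f_{k+1}\le\bar f_k+\eta_k$. Hence $V_k$ is nonincreasing and $f_k\le V_k\le f_0+\eta$.

In the rest of this section we consider a balanced run for which

$$|f(x_k-tE_k^Tr_k)-f_k+tg_k|\le Ht^2\|r_k\|^2\quad\text{for all }k\text{ and all }t\in\mathbb R. \tag{4}$$

For $F(x)=Ax-b$ this holds with $H=\frac12\max_j\|AE_j^T\|^2$. If $\|J\|\le K$ and $J$ is $K$-Lipschitz, it holds with $H=\frac12(K^2+K\sup_k\|r_k\|)$.

**Proposition 2.1.** *There is $C$, depending only on $H$ and the parameters, such that for all $k\ge 0$ and $N\ge1$,*

$$|g_k|\le C|t_k|\,\|r_k\|^2, \tag{5}$$

$$\bar f_k-f_k+\sum_{i=k}^{k+N-1}\|s_i\|^2\le C\,(V_k-V_{k+N+M-1}). \tag{6}$$

*In particular,*

$$\sum_{i<N}\|s_i\|^2\le C\,(f_0+\eta-f_N). \tag{7}$$

**Proof.** Since $f\ge0$, taking $t=\pm1$ in (4) gives $|g_k|\le(H+\frac12)\|r_k\|^2$. This proves (5) when there is no backtracking, because then $|t_k|\ge\sigma_{\min}$.

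Otherwise the preceding round rejected two values of opposite signs and of modulus at most $\Lambda|t_k|/\tau_{\min}$. One of them has $tg_k\ge0$. For it, the failure of (3) and the bound (4) give $|tg_k|\le(H+\gamma)t^2\|r_k\|^2$. This proves (5).

Put $u_k=\bar f_k-f_k$ and $D_k=\bar f_k+\eta_k-f_{k+1}$. By (3), $D_k\ge\gamma\|s_k\|^2$. By (4) and (5), $|f_{k+1}-f_k|\le C\|s_k\|^2$. Consequently, for some $C_1\ge1$,

$$u_k\le D_k+|f_{k+1}-f_k|\le C_1D_k,\qquad D_k=V_k-V_{k+1}+u_{k+1}.$$

Choose $l\in\{k+1,\dots,k+M\}$ with $f_l=\bar f_{k+M}$. Then $u_l\le V_l-V_{k+M}$. Applying the two relations above from $k$ to $l$ gives

$$D_k\le C_1^{M-1}(V_k-V_l+u_l)\le C_1^{M-1}(V_k-V_{k+M}).$$

Thus $u_k+\|s_k\|^2\le C(V_k-V_{k+M})$. On summing, each difference $V_i-V_{i+1}$ is counted at most $M$ times, and (6) follows. Finally, (7) follows from $V_{N+M-1}\ge f_N$. □

**Proposition 2.2.** *Suppose that, for some $N\ge1$, $\kappa>0$, $B>0$ and all $k$,*

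$$\sum_{i=k}^{k+N-1}\|s_i\|^2\ge\kappa f_k,\qquad \bar\eta_k\le B\,2^{-k/N}.$$

*Then $f_k\le C(f_0+B)e^{-ck/N}$, where $C,c$ depend only on $\kappa$, $H$ and the parameters.*

**Proof.** Since $N+M-1\le MN$, (6) gives $V_k-\bar\eta_k=\bar f_k\le C_2(V_k-V_{k+MN})$, where we may take $C_2\ge4$. With $\omega=1-1/C_2$ we obtain

$$V_{(p+1)MN}\le\omega V_{pMN}+B2^{-p}.$$

Hence $V_{pMN}\le\omega^p(V_0+4B)$. Now use $V_0\le f_0+B$ and the monotonicity of $V_k$. □

## 3 Convergence without definite blocks

Theorem 3.1 of [5] gives one orthogonality relation along a subsequence. We need all $L$ relations simultaneously. The first paragraph of the next proof is the argument of Grippo, Lampariello and Lucidi [8].

**Theorem 3.1.** *Let $J$ be bounded and uniformly continuous on $\mathbb R^n$. Then every run satisfies $q_{J(x_k)}(r_k)\to0$. In particular, $F(x_k)\to0$ if*

$$\mu(J(x))\ge\mu_0>0\quad\text{whenever } f(x)\le f_0+\eta. \tag{8}$$

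**Proof.** Since $V_k$ converges, $\bar f_k$ has a limit $f_*$. Choose $l(k)\in\{k-M+1,\dots,k\}$ with $f_{l(k)}=\bar f_k$. Suppose that $f_{l(k)-i}\to f_*$, as is true for $i=0$. Then (3) gives $s_{l(k)-i-1}\to0$, so $f_{l(k)-i-1}\to f_*$ because $F$ is Lipschitz. Every $k$ equals $l(k+M)-i$ for some $1\le i\le M$. By induction on $i$, we get $s_k\to0$ and $f_k\to f_*$.

If $f_*=0$ we are done. Otherwise $t_k\to0$, so the number of backtracking rounds tends to infinity. The two values rejected in the preceding round therefore tend to zero. For one of them $tg_k\ge0$, and

$$-\gamma t^2\|r_k\|^2<f(x_k-tE_k^Tr_k)-f_k=-|t|\,|g_k|+o(|t|).$$

The remainder is uniform in $k$ by the hypotheses on $J$. Hence $g_k\to0$.

Since $s_k\to0$, we also have $g_{k+j}-\langle r_k,J(x_k)E_{k+j}^Tr_k\rangle\to0$ for $0\le j<L$. This proves the first assertion. The second follows from $\|q_A(r)\|\ge\mu(A)\|r\|^2$. □

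**Theorem 3.2.** *Let $J$ be bounded and Lipschitz on $\mathbb R^n$, and assume (8) and $\bar\eta_k\le B2^{-k/L}$. Then every balanced run converges to a solution of (1), and*

$$f_k\le C(f_0+B)e^{-ck/L},\qquad \sum_k\|s_k\|\le C\sqrt{f_0+B}.$$

*The constants depend only on the parameters, $L$, $\mu_0$, the bounds on $J$ and an upper bound for $f_0+B$.*

**Proof.** Let $K$ bound $\|J\|$ and its Lipschitz constant. Fix $k$ and put $\ell=\sum_{j<L}\|s_{k+j}\|$. Suppose that $K\ell\le\|r_k\|$. For $j<L$ we then have $\|r_{k+j}\|\le2\|r_k\|$, and both $\|r_{k+j}-r_k\|$ and $\|J(x_{k+j})-J(x_k)\|$ are at most $K\ell$. By (5),

$$|\langle r_k,J(x_k)E_{k+j}^Tr_k\rangle|\le|g_{k+j}|+C\ell\|r_k\|\le C\ell\|r_k\|.$$

Hence $\mu_0\|r_k\|^2\le C\ell\|r_k\|$.

Thus $\ell\ge c\|r_k\|$ in all cases, and Proposition 2.2 applies with $N=L$. The remaining assertions follow from $\|s_k\|\le\sigma_{\max}\|r_k\|$. □

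**Corollary 3.3.** *Let $J$ be Lipschitz near a solution $\bar x$ with $\mu(J(\bar x))>0$, and let $\bar\eta_k\le B2^{-k/L}$. If $\|x_0-\bar x\|$ and $B$ are small enough, the conclusions of Theorem 3.2 hold for every balanced run.*

**Proof.** Put $A=J(\bar x)$. Let $\chi$ be smooth, compactly supported and equal to one on the unit ball, and define

$$\tilde F(x)=A(x-\bar x)+\chi\big((x-\bar x)/\rho\big)\big(F(x)-A(x-\bar x)\big).$$

The Jacobian of $\tilde F$ is Lipschitz and within $O(\rho)$ of $A$. As $\mu$ is continuous, Theorem 3.2 applies to $\tilde F$ for a small fixed $\rho$. All trial points of its balanced runs lie within $C\sqrt{f_0+B}$ of $x_0$, hence in the ball where $\tilde F=F$. So the two maps have the same balanced runs from $x_0$. □

With $B=f_0$, the limit $x^*$ satisfies $\|x^*-x_0\|\le C\|F(x_0)\|$. This is the kind of bound required in inexact restoration [11], one of the applications that motivate [5].

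## 4 Stagnation on linear systems

From now on $F(x)=Ax-b$. We write $A_j=AE_j^T$ and $q=q_A$, so that

$$r_{k+1}=(I-t_kA_k)r_k .$$

The quotient in Step 3 equals $\|r_k\|^2/g_k$. By convexity of $f$, every $t$ satisfying (3) also satisfies

$$\gamma t^2\|r_k\|^2\le\bar f_k+\eta_k-f_k+tg_k. \tag{9}$$

**Theorem 4.1.** *Let $A$ have full row rank. Then $\mu(A)>0$ if and only if $r_k\to0$ in every run, for all $b$, $x_0$, $\{\eta_k\}$ and parameters.*

**Proof.** If $\mu(A)>0$, apply Theorem 3.1. Conversely, let $q(v)=0$ with $\|v\|=1$. Fix all parameters except $\tau_{\min}$. For small $\varepsilon>0$ put $t_k=\varepsilon2^{-k}$ and

$$r_k=\lim_{N\to\infty}(I-t_kA_k)^{-1}\cdots(I-t_NA_N)^{-1}v .$$

Then $r_{k+1}=(I-t_kA_k)r_k$ and $\|r_k-v\|\le Ct_k$. It follows that $\frac12\le\|r_k\|^2\le2$ and

$$|g_k|\le Ct_k,\qquad |f_{k+1}-f_k|\le Ct_k^2,\qquad \bar f_k-f_k\le Ct_k^2,$$

with $C$ independent of $k$ and $\varepsilon$. We show that these are the residuals of a run with $x_0=0$, $b=-r_0$ and $\eta_k=(C+2)t_k^2$.

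The value $t_k$ satisfies (3). By (9), every value satisfying (3) has $|t|<C't_k$ for a constant $C'$. Take $\tau_{\min}<\min(1/C',\tau_{\max})$. For small $\varepsilon$ the safeguard in Step 3 is always active, and we choose $\sigma_k=1$.

Every sufficiently small positive number is a product of factors in $[\tau_{\min},\tau_{\max}]$. So, for small $\varepsilon$, the search can move from $\alpha_\pm=1$ to $\alpha_\pm=t_k/\tau_{\min}$, rejecting every trial, and then accept $t_k$. In this run $r_k\to v\ne0$. □

This construction tunes the data to the matrix. We next give a condition under which all balanced runs stagnate.

### 4.1 Estimates for one sweep

A *sweep* consists of iterations $pL,\dots,pL+L-1$. Section 6 requires estimates for a sweep that do not deteriorate with $L$.

For $K\ge1$, call the list $A_0,\dots,A_{L-1}$ *$K$-bounded* if, for all unit vectors $a,t\in\mathbb R^L$, the matrices

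$$\sum_jt_jA_j,\qquad\sum_{i<j}a_jt_iA_jA_i,\qquad\sum_{i<j}a_jt_iA_j^TA_i \tag{10}$$

have norm at most $K$. Every list is $K$-bounded for some $K$. The next proof uses a splitting argument from rough path theory; compare Davie [4].

**Lemma 4.2.** *For a $K$-bounded list there are $w_0>0$ and $C$, depending only on $K$, with the following property. Let $t\in\mathbb R^L$ with $w=\|t\|\le w_0$, and put $r^0=r$ and $r^{j+1}=(I-t_jA_j)r^j$. Then:*

(a) $\|r^j-r\|\le Cw\|r\|\le\frac12\|r\|$ *for* $0\le j\le L$;

(b) $\big\|r^L-r+\sum_jt_jA_jr-\sum_{i<j}t_jt_iA_jA_ir\big\|\le Cw^3\|r\|$;

(c) $\big\|(\langle r^j,A_jr^j\rangle)_j-q(r)\big\|\le Cw\|r\|^2$.

**Proof.** Let $a\in\mathbb R^L$. For an interval $\Gamma$ of indices with first element $l$, let $P_\Gamma$ be the product of the matrices $I-t_jA_j$, $j\in\Gamma$, with later factors on the left. Put

$$Q_\Gamma=\sum_{j\in\Gamma}a_jP_{[l,j)}^TA_jP_{[l,j)},\qquad w_\Gamma^2=\sum_{j\in\Gamma}(a_j^2+t_j^2).$$

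As polynomials in $(a,t)$, the parts of degrees $0,1,2$ are

$$P_\Gamma:\quad I,\quad-\sum t_jA_j,\quad\sum_{i<j}t_jt_iA_jA_i;$$

$$Q_\Gamma:\quad0,\quad\sum a_jA_j,\quad-\sum_{i<j}a_jt_i(A_jA_i+A_i^TA_j),$$

with sums over $\Gamma$. By (10), a part of degree $d\in\{1,2\}$ has norm at most $2Kw_\Gamma^d$. Call the sum of all terms of degree at least three the *remainder*, and let $R_\Gamma$ be the sum of the norms of the two remainders.

We claim that $R_\Gamma\le Rw_\Gamma^3$ whenever $w_\Gamma\le1/R$, for some $R\ge1$ depending only on $K$. We use induction on the length of $\Gamma$, the empty interval being trivial. Choose $j\in\Gamma$ so that the intervals $\Gamma'$ and $\Gamma''$ to its left and right satisfy $w_{\Gamma'}^2,w_{\Gamma''}^2\le w_\Gamma^2/2$. With $X=I-t_jA_j$,

$$P_\Gamma=P_{\Gamma''}XP_{\Gamma'},\qquad Q_\Gamma=Q_{\Gamma'}+a_jP_{\Gamma'}^TA_jP_{\Gamma'}+P_{\Gamma'}^TX^TQ_{\Gamma''}XP_{\Gamma'}.$$

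Split each factor into its parts of degrees $0,1,2$ and its remainder, and expand. There are boundedly many products of degree at least three, and they are of three kinds.

- A remainder multiplied only by identities. These contribute at most $R_{\Gamma'}+R_{\Gamma''}\le Rw_\Gamma^3/\sqrt2$.
- Products without a remainder. These contribute at most $C_3w_\Gamma^3$.
- Products of a remainder and at least one other factor of positive degree. Since $Rw_\Gamma^3\le w_\Gamma\le1$, these contribute at most $C_3Rw_\Gamma^4\le C_3w_\Gamma^3$.

Here $C_3\ge1$ depends only on $K$, so $R=10C_3$ closes the induction.

Taking $a=0$ gives (a) and (b) for small $w_0$. For the full interval, $\langle r,Q_\Gamma r\rangle=\sum_ja_j\langle r^j,A_jr^j\rangle$. If $\|a\|=w$, this differs from $\langle a,q(r)\rangle$ by at most $Cw^2\|r\|^2$. Maximizing over such $a$ gives (c). □

**Lemma 4.3.** *Let the list be $K$-bounded. Consider a sweep of a balanced run that starts at iteration $k$, and put $w=\|(t_k,\dots,t_{k+L-1})\|$. With constants depending only on $K$ and the parameters,*

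$$\|q(r_k)\|\le Cw\|r_k\|^2\quad\text{if }w\le w_0, \tag{11}$$

*and in all cases*

$$\sum_{j<L}\|s_{k+j}\|^2\ge c\min\{1,\mu(A)\}^2\|r_k\|^2. \tag{12}$$

**Proof.** Inequality (11) follows from (5) and Lemma 4.2(a),(c). For (12) we may assume $r_k\ne0$. If $w\le w_0$, then (11) gives $w\ge c\mu(A)$, and the sum in (12) is at least $w^2\|r_k\|^2/4$.

If $w>w_0$, take the first $j$ with $t_k^2+\dots+t_{k+j}^2>w_0^2$. By Lemma 4.2(a), the residuals $r_k,\dots,r_{k+j}$ have norm at least $\|r_k\|/2$. So the sum is at least $w_0^2\|r_k\|^2/4$. □

### 4.2 A trapping theorem

Let $U(r)$ and $W(r)$ be the $m\times L$ matrices with columns $A_jr$ and $A_j^Tr$, respectively. Let $T(r)$ be the strictly lower triangular part of $W(r)^TU(r)$. For a unit vector $v$ put

$$\delta(v)=\|U(v)^TU(v)-I\|+\|W(v)^TU(v)\|+\|T(v)\|.$$

When $\delta$ is small, a sweep with steps $t$ changes $q$ by nearly $-t$, and it nearly conserves $\|r\|^2-\|q(r)\|^2$. We show that the errors remain small over infinitely many sweeps.

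**Theorem 4.4.** *Let the list be $K$-bounded. There are $c,C>0$, depending only on $K$ and the parameters, with the following property. Let $r_0\ne0$ and put*

$$v=r_0/\|r_0\|,\qquad\delta=\delta(v),\qquad\beta=\|q(v)\|^2+\eta/\|r_0\|^2 .$$

*If $\delta\le c$ and $\beta\le c$, then every balanced run satisfies $\|r_k\|^2\ge(1-C\beta)\|r_0\|^2$ for all $k$. Moreover $r_k$ has a limit $r_\infty$, and*

$$\left|\frac{\|r_\infty\|^2}{\|r_0\|^2}-1+\|q(v)\|^2\right|\le C(\delta+\sqrt\beta)\,\beta. \tag{13}$$

**Proof.** Dividing $x_k$ and $b$ by $\|r_0\|$, and $\eta_k$ by $\|r_0\|^2$, we may assume $r_0=v$. Let $\rho\le\frac14$ be a small constant and suppose $\delta\le\rho$. The constants $C$ below do not depend on $\rho$.

Put $G=(U+W)^TU$. By (10), $\|U(r)\|,\|W(r)\|\le K\|r\|$. Also $\langle a,T(r)t\rangle=\langle r,\sum_{i<j}a_jt_iA_jA_ir\rangle$. Hence, on the ball $\|r-v\|\le2\rho$,

$$\|U^TU-I\|+\|G-I\|+\|T\|\le C(\delta+\|r-v\|). \tag{14}$$

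For small $\rho$, the matrix $Z=UG^{-1}$ is therefore defined on this ball, with norm and Lipschitz constant at most $C$. Define there

$$\varphi(r)=\tfrac12\|r\|^2-\tfrac12\|q(r)\|^2,\qquad\psi(r)=r-Z(r)q(r).$$

*One sweep.* Let $\|r-v\|\le\rho$ and $w=\|t\|\le\rho^2$, and let $r^+=r^L$ be as in Lemma 4.2. For small $\rho$, the point $r^+$ lies in the ball. The derivative of $q$ is $(U+W)^T$, so Lemma 4.2(b) gives

$$\tfrac12\|r^+\|^2-\tfrac12\|r\|^2=-\langle q,t\rangle+\tfrac12\|Ut\|^2+\langle t,Tt\rangle+O(w^3),$$

$$q(r^+)=q-Gt+O(w^2), \tag{15}$$

with $q,U,T,G$ evaluated at $r$.

Put $\xi=\delta+\|r-v\|+w$. By (14), the increments of both $\frac12\|r\|^2$ and $\frac12\|q\|^2$ equal $-\langle q,t\rangle+\frac12w^2+O(\xi w(w+\|q\|))$. Therefore

$$|\varphi(r^+)-\varphi(r)|\le C\xi\,w(w+\|q(r)\|). \tag{16}$$

Next,

$$\psi(r^+)-\psi(r)=(r^+-r)-Z(r)\big(q(r^+)-q(r)\big)-\big(Z(r^+)-Z(r)\big)q(r^+).$$

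The first-order terms $-Ut$ and $ZGt$ cancel, so

$$\|\psi(r^+)-\psi(r)\|\le Cw(w+\|q(r)\|). \tag{17}$$

*Several sweeps.* Put $\Theta_k=\beta+\sum_{i<k}t_i^2$ and suppose that $\Theta_N\le\rho^4$. We claim that, for $k\le N$,

$$\|r_k-v\|+\|q(r_k)\|\le C\sqrt{\Theta_k}\le\rho,\qquad f_0-f_k\le\tfrac12\beta+C\rho\,\Theta_k. \tag{18}$$

This is clear for $k=0$. In the induction step we use only that $\|r_i-v\|\le\rho$ for $i<k$, so the constants do not grow with $k$.

Divide iterations $0,\dots,k-1$ into sweeps, completing the last with zero steps if necessary. Let $w_p$ be the norm of the vector of steps in sweep $p$. For every sweep except the last, (11) and (15) give $\|q(r_{(p+1)L})\|\le Cw_p$. Since $\|q(r_0)\|^2\le\beta$, we obtain

$$\sum_pw_p\big(w_p+\|q(r_{pL})\|\big)\le C\Theta_k,\qquad\|q(r_k)\|\le C\sqrt{\Theta_k}. \tag{19}$$

Summing (17) and using $\|\psi(r)-r\|\le C\|q(r)\|$ gives the first part of (18), provided $\rho$ is small. Summing (16) and using $f_0-f_k\le\varphi(v)-\varphi(r_k)+\frac12\|q(v)\|^2$ gives the second.

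*Closing the estimate.* Since $\|r_k\|\ge\frac12$ for $k\le N$, inequalities (7) and (18) yield

$$\Theta_N\le\beta+C(f_0+\eta-f_N)\le C\beta+C\rho\,\Theta_N .$$

We now fix $\rho$ so small that also $C\rho\le\frac12$. Then $\Theta_N\le C\beta$.

By (9), (18) and $\bar f_N+\eta_N\le f_0+\eta$, we have $\gamma t_N^2/4\le C\beta+C\sqrt\beta\,|t_N|$. Hence $t_N^2\le C\beta$, and $\Theta_{N+1}\le\rho^4$ if $\beta$ is small enough. By induction, $\Theta_N\le\rho^4$ for every $N$, and so $\Theta_N\le C\beta$ for every $N$. The lower bound on $\|r_k\|$ follows from (18).

Finally, $w_p\to0$, so $q(r_{pL})\to0$. By (17) and (19), $\psi(r_{pL})$ converges. Hence $r_k$ converges to some $r_\infty$ with $q(r_\infty)=0$. In every sweep we now know that $\xi\le C(\delta+\sqrt\beta)$. Summing (16) once more gives (13). □

## 5 How many windows are needed

**Theorem 5.1.**

(a) *Let $L<m$, with arbitrary windows as in Section 2 and arbitrary parameters. There are a nonempty open set $\mathcal A\subset\mathbb R^{m\times n}$, a nonempty open cone $\mathcal C\subset\mathbb R^m$ and a constant $C$ with the following property. If $A\in\mathcal A$, $r_0\in\mathcal C$ and $\|r_0\|^2\ge C\eta$, then every balanced run has $\|r_k\|\ge\frac12\|r_0\|$ for all $k$.*

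(b) *Let $L\ge m$, with the DF-SAUNE windows or the windows of any stride. Then $\mu(A)>0$ outside a closed set of Lebesgue measure zero.*

**Proof.** (a) The vectors $E_j^Te_1$ are distinct canonical vectors. Since $L+1\le m$, we may define

$$A^\circ=\sum_{j=0}^{L-1}e_{j+2}\,(E_j^Te_1)^T .$$

Then $A^\circ E_j^Te_1=e_{j+2}$ and $(A^\circ)^Te_1=0$. For this matrix $q(e_1)=0$ and $\delta(e_1)=0$. All nearby matrices give $K$-bounded lists with a common $K$, and $q$ and $\delta$ are continuous in $(A,v)$. Theorem 4.4 gives the assertion.

(b) Let $\nu(v)$ be the rank of the family $E_0^Tv,\dots,E_{L-1}^Tv$. We shall check the following property.

> (P) For each integer $\nu$, the nonzero vectors with $\nu(v)=\nu$ lie in finitely many subspaces of dimension at most $\nu$.

Assume (P). The $j$-th entry of $q_A(v)$ is $\langle A^Tv,E_j^Tv\rangle$. So, for fixed $v\ne0$, the equation $q_A(v)=0$ defines a subspace of matrices of codimension $\nu(v)$. The semialgebraic set

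$$\{(A,v):\ \|v\|=1,\ \nu(v)=\nu,\ q_A(v)=0\}$$

therefore has dimension at most $(\nu-1)+(mn-\nu)=mn-1$. Projection does not increase dimension [3], so $\{A:\mu(A)=0\}$ has measure zero. It is closed because $\mu$ is continuous.

*DF-SAUNE windows.* We show that $\nu(v)=L$ for all $v\ne0$, which implies (P) when $L\ge m$. This is clear if $m$ divides $n$, because the windows are disjoint.

Otherwise put $l=n-(L-1)m$. The first $L-1$ windows are disjoint, so in a nontrivial relation $\sum a_jE_j^Tv=0$ we may assume $a_{L-1}=1$. The last $l$ coordinates give $v_1=\dots=v_l=0$. Let $i>l$ be the first index with $v_i\ne0$. Coordinate $i-l$ reads $v_i+a_0v_{i-l}=0$, a contradiction.

*Windows of stride $h$.* Put $g=\gcd(h,n)$, so that $n=gL$. Identify $\mathbb R^n$ with $\mathbb R[z]/(z^n-1)$, and $v$ with $v(z)=\sum_iv_iz^{i-1}$. Up to order, the vectors $E_j^Tv$ are $z^{gj}v(z)$, $0\le j<L$. Write

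$$v(z)=\sum_{i=0}^{g-1}z^ip_i(z^g),\qquad d(y)=\gcd\big(y^L-1,\,p_0(y),\dots,p_{g-1}(y)\big).$$

A linear relation is a polynomial $a$ of degree less than $L$ such that $y^L-1$ divides every $ap_i$. Equivalently, $a$ is a multiple of $(y^L-1)/d$. Thus $\nu(v)=L-\deg d$.

There are finitely many possible monic $d$. For each one, $v$ is a multiple of $d(z^g)$ of degree less than $m$. It therefore lies in a fixed subspace of dimension $m-g\deg d\le L-\deg d$. This proves (P). □

Call the method *generically convergent* if, for almost every $A$, every run has $r_k\to0$, for all $b$, $x_0$ and $\{\eta_k\}$. Since $\lceil n/m\rceil\ge m$ is equivalent to $n>m(m-1)$, Theorems 3.1 and 5.1 answer our question.

**Corollary 5.2.** *For any choice of the parameters:*

1. *DF-SAUNE is generically convergent if and only if $n>m(m-1)$.*
2. *If $n\le m(m-1)$, no other completion of its last window by canonical vectors makes it generically convergent.*
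3. *With stride $h$, the method is generically convergent if and only if $n\ge m\gcd(h,n)$.*

**Remark 5.3.** Stride $m$ differs from DF-SAUNE only in not returning to the first coordinate after a window wraps around. It costs nothing more per iteration, and it is generically convergent whenever $m$ and $n$ are coprime. Stride one is generically convergent in all dimensions, including $m=n$. In all convergent cases, Corollary 3.3 applies at every solution whose Jacobian avoids a closed null set.

The one failure reported in [5] has $(m,n)=(3,5)$. These dimensions are below the threshold for DF-SAUNE and above it for stride $m$. We do not claim that this explains that particular nonlinear experiment.

## 6 Gaussian systems

Theorem 5.1 does not say how large the bad open set is, or how fast convergence is above the threshold. In this section $n=Lm$, the windows are those of DF-SAUNE, and the entries of $A$ are independent $N(0,1/m)$. Thus the blocks $A_j$ are independent and have norm of order one.

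We use three standard facts [15].

- The unit sphere of $\mathbb R^D$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^D$ points.
- The singular values of a standard Gaussian $D\times D'$ matrix, $D\ge D'$, are within $\sqrt{D'}+a$ of $\sqrt D$ with probability at least $1-2e^{-a^2/2}$.
- The norm of a multilinear form with at most four arguments is at most twice its maximum over $\frac18$-nets of the unit spheres.

A union bound gives the following consequence. Let $\Phi$ be a random form of this kind, with arguments of total dimension $D$, and let $\mathcal E$ be an event. Suppose that $\mathbb P(\mathcal E,\ |\Phi|>a)\le2e^{-a^2/(2\varsigma^2)}$ for all $a>0$, at each fixed tuple of unit vectors. Then, for $\lambda>0$,

$$\mathbb P\big(\mathcal E,\ \|\Phi\|>C\varsigma\sqrt{D+\lambda}\big)\le2e^{-\lambda}. \tag{20}$$

**Lemma 6.1.** *There is an absolute constant $K$ such that:*

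(a) *If $L\le2m$, the list is $K$-bounded with probability at least $1-6e^{-m}$.*

(b) *If $\theta>0$ and $(1+\theta)m\le L\le2m$, then with probability at least $1-7e^{-m}$ the list is $K$-bounded and $\mu(A)\ge c(\theta)>0$.*

(c) *If $L\le\lambda\le m$ and $v$ is a fixed unit vector, then $\delta(v)+\|q(v)\|\le C\sqrt{\lambda/m}$ with probability at least $1-Ce^{-\lambda}$.*

**Proof.** (a) For unit vectors $u,v,t$, the variable $\langle u,\sum t_jA_jv\rangle$ is $N(0,1/m)$. By (20), on an event $\mathcal E$ of probability at least $1-2e^{-m}$, the first matrix in (10) has norm at most an absolute constant $K_1$ for all unit $t$.

For the second matrix consider $\sum_ja_j\langle u,A_jz_j\rangle$, where $z_j=\sum_{i<j}t_iA_iv$. Given $A_0,\dots,A_{j-1}$, the $j$-th term is a centered Gaussian of variance $a_j^2\|z_j\|^2/m$. Deleting the terms with $\|z_j\|>K_1$ changes nothing on $\mathcal E$. By successive conditioning, the resulting sum $S$ satisfies $\mathbb Ee^{yS}\le e^{y^2K_1^2/(2m)}$ for all real $y$. So (20) applies with $\varsigma^2=K_1^2/m$ and $\lambda=m$. The third matrix is treated in the same way.

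(b) For fixed unit $v$, the vector $q(v)$ has independent $N(0,1/m)$ entries. Bounding its density by its maximum gives, for $\rho<\frac12$,

$$\mathbb P(\|q(v)\|\le\rho)\le(e\rho^2m/L)^{L/2}\le(2\rho)^{(1+\theta)m}.$$

For a $K$-bounded list, $q$ is $2K$-Lipschitz on the unit sphere. Fix a $\rho/(4K)$-net with at most $(9K/\rho)^m$ points. If the list is $K$-bounded and $\mu(A)\le\rho/2$, some point of the net has $\|q\|\le\rho$. This has probability at most $(18K(2\rho)^\theta)^m$, which is at most $e^{-m}$ for small $\rho=\rho(\theta)$.

(c) The joint law of the blocks is invariant under a common orthogonal conjugation, so we may take $v=e_1$. Then $U$ and $W$ have the same first row $q^T$. Their remaining rows form independent Gaussian matrices $U'$ and $W'$, and

$$W^TU=qq^T+W'^TU'.$$

The singular value bound gives $\|U^TU-I\|+\|q\|\le C\sqrt{\lambda/m}$ with the required probability. Both $qq^T$ and its triangular part have norm at most $\|q\|^2$.

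Given $U'$, the bilinear forms of $W'^TU'$ and of its strictly lower triangular part, at fixed unit vectors, are centered Gaussians of variance at most $\|U'\|^2/m$. Apply (20) on the event $\|U'\|\le C$. □

**Theorem 6.2.** *Fix the parameters.*

(a) *Let $0<\theta\le1$ and $n\ge(1+\theta)m^2$. With probability at least $1-7Le^{-m}$, every balanced run with $\bar\eta_k\le B2^{-k/m}$ satisfies*

$$f_k\le C(f_0+B)\,e^{-ck/m},$$

*for all $b$ and $x_0$. The constants depend only on $\theta$ and the parameters.*

(b) *There are $c,C>0$, depending only on the parameters, with the following property. Let $L\le\lambda\le cm$ and $x_0=0$, fix $b\neq0$, and let $\eta\le(\lambda/m)\|b\|^2$. With probability at least $1-Ce^{-\lambda}$, every balanced run satisfies $\|r_k\|\ge\frac12\|b\|$ for all $k$, and*

$$\left|\lim_{k\to\infty}\frac{\|r_k\|^2}{\|b\|^2}-1+\frac Ym\right|\le C\Big(\frac\lambda m\Big)^{3/2}.$$

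*Here $Y=m\|q(b/\|b\|)\|^2$ has the chi-square distribution with $L$ degrees of freedom.*

**Proof.** (a) Put $N=\lceil(1+\theta)m\rceil\le\min(L,2m)$. Apply Lemma 6.1(b) to each of the $L$ lists of $N$ cyclically consecutive blocks. With the stated probability, all of them are $K$-bounded and have $\mu\ge c(\theta)$. In particular (4) holds with $H=K^2/2$.

The proof of Lemma 4.3 uses only (5) and the blocks met in the iterations considered. It therefore gives $\sum_{j<N}\|s_{k+j}\|^2\ge cf_k$ for every $k$. Now apply Proposition 2.2.

(b) By Lemma 6.1(a),(c), with the stated probability the list is $K$-bounded, $\delta\le C\sqrt{\lambda/m}$ and $\beta\le C\lambda/m$. For small $c$, Theorem 4.4 gives both assertions. □

The choice $\eta_0=1$, $\eta_k=2^{-k}\|r_0\|$ used in [5] satisfies the hypothesis of (a) with $B=2\max\{1,\|r_0\|\}$. The stopping test $\|r_k\|\le\epsilon\max\{1,\|r_0\|\}$ of [5] is then met within $O(m\log(1/\epsilon))$ iterations. Yet a given block is definite with probability at most $2^{1-m}$, since its diagonal entries would all need the same sign.

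Taking $\lambda=cm$ in (b) shows that stagnation has probability exponentially close to one when $n\le cm^2$ and $\eta\le c\|b\|^2$. Taking $\lambda=L$, and using that $Y/L\to1$ in probability, gives the amount of progress.

**Corollary 6.3.** *Let $n/m\to\infty$ and $n/m^2\to0$, with fixed parameters, $x_0=0$, deterministic $b\ne0$ and $\eta\le(n/m^2)\|b\|^2$. Then, in probability and uniformly over balanced runs,*

$$1-\lim_{k\to\infty}\frac{\|Ax_k-b\|^2}{\|b\|^2}=(1+o(1))\,\frac n{m^2}.$$

In this regime the condition number of $A$ tends to one, so the failure is not caused by ill-conditioning.

**Remark 6.4.** The forms $\langle v,A_jv\rangle$ are independent Kostlan polynomials of degree two. Subag's concentration theorem [14] implies that $m-1$ such forms in $m$ variables have a common zero on the unit sphere with probability tending to one. Hence the guarantee of Theorem 4.1 holds with probability one for $L\ge m$, and with probability tending to zero for $L\le m-1$. None of the proofs above uses this fact.

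## 7 Conclusions

For generic linear systems, extra unknowns can replace the definiteness assumed in [5]. What matters is having at least $m$ windows. DF-SAUNE has that many exactly when $n>m(m-1)$, and a change of stride supplies them in every dimension. The same algebraic condition on the Jacobian at a solution gives local linear convergence of balanced runs for nonlinear systems, when the $\eta_k$ are small and decay geometrically.

Three matters are left open. The trapping theorem is proved only for balanced runs, and its constants are far from optimal. For Gaussian systems with a fixed initial point, we have not located the transition within the range $cm^2\le n\le m^2$. Finally, our results are theoretical, and the windows of stride $h$ remain to be tested numerically.

## References

[1] J. Barzilai and J.M. Borwein, *Two-point step size gradient methods*. IMA J. Numer. Anal., **8** (1988), 141–148.

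[2] E.G. Birgin and J.M. Martínez, *Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations*. SIAM J. Numer. Anal., **60** (2022), 3145–3180.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, Berlin (1998).

[4] A.M. Davie, *Differential equations driven by rough paths: an approach via discrete approximation*. Appl. Math. Res. Express (2008), abm009.

[5] N. Echebest, M.L. Schuverdt and R.P. Vignau, *Two derivative-free methods for solving underdetermined nonlinear systems of equations*. Comput. Appl. Math., **30** (2011), 217–245.

[6] S.C. Eisenstat, H.C. Elman and M.H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*. SIAM J. Numer. Anal., **20** (1983), 345–357.

[7] G.N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*. Comput. Appl. Math., **40** (2021).

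[8] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*. SIAM J. Numer. Anal., **23** (1986), 707–716.

[9] W. La Cruz, J.M. Martínez and M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*. Math. Comp., **75** (2006), 1429–1448.

[10] D.H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*. Optim. Methods Softw., **13** (2000), 181–201.

[11] J.M. Martínez and E.A. Pilotta, *Inexact-restoration algorithm for constrained optimization*. J. Optim. Theory Appl., **104** (2000), 135–163.

[12] E. Meli, B. Morini, M. Porcelli and C. Sgattoni, *Solving nonlinear systems of equations via spectral residual methods: stepsize selection and applications*. J. Sci. Comput., **90** (2022).

[13] H. Shugart and J.M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*. arXiv:2505.01423 (2025).

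[14] E. Subag, *Concentration for the zero set of large random polynomial systems*. arXiv:2303.11924 (2023).

[15] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*. In: Compressed Sensing: Theory and Applications, Cambridge University Press (2012), 210–268.

[16] I. Zavorin, D.P. O'Leary and H. Elman, *Complete stagnation of GMRES*. Linear Algebra Appl., **367** (2003), 165–183.
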